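\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{titletoc}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\title{Non-Gaussian Geodesic Random Walks under Lower Bounds\\ on Sectional Curvature and Volume}
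\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider geodesic random walks with stepsize $\delta$ and bounded Lipschitz drift. The noise has conditional mean zero, identity covariance and exponential tails, and may otherwise depend on the past in any way. Suppose that the sectional curvature and the volume of unit balls are bounded below. We prove that, from every starting point, the walk is within $O(\delta^{1/2-\eps})$ of the limiting diffusion in Wasserstein distance. This holds on bounded time intervals, and for all times if the diameter is bounded. The constant involves no upper curvature bound, no derivative of the curvature or of the noise, and no injectivity radius, so a step may be arbitrarily long compared with the radius of curvature. The exponent $1/2$ cannot be exceeded. We also show that the error need not tend to zero uniformly if sectional curvature is replaced by Ricci curvature, or if the volume bound is dropped.
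\end{abstract}

\section{Introduction}

Algorithms that take small random steps on a curved space are usually analyzed by comparison with a diffusion. On a Riemannian manifold $(M,g)$, the diffusion is
\begin{equation}\label{e:sde}
dy(t)=\beta(y(t))\,dt+dB^g_t ,
\end{equation}
that is, the process with generator $\frac12\Delta+\ip{\beta,\nabla\,\cdot\,}$. The algorithm is the \emph{geodesic random walk}
\begin{equation}\label{e:walk}
x_{k+1}=\Exp_{x_k}\bigl(\delta\beta(x_k)+\sqrt\delta\,\xi_k\bigr),
\end{equation}
where $\xi_k\in T_{x_k}M$ has mean zero and identity covariance. Gaussian $\xi_k$ gives the geometric Euler--Maruyama scheme. Non-Gaussian $\xi_k$ arise when the noise is chosen to be cheap, or when it is not chosen at all, as with stochastic gradients.

On a fixed manifold, the convergence of geodesic random walks as $\delta\to0$ is classical \citep{jorgensen,kuwada}. \citet{czs} asked for a non-asymptotic version in terms of intrinsic quantities. For non-Gaussian noise they obtained an error of $\tilde O(\delta^{1/6})$ in $W_1$. Their proof needs two-sided bounds on the curvature tensor and its first two derivatives, and bounds on two derivatives of the noise field. For the Euler--Maruyama scheme, \citet{bharath} proved weak order one on compact manifolds, and \citet{zhan} proved strong order $1/2$ under bounds on an embedding. The mixing estimates for geodesic walks in \citet{mangoubi} and \citet{jiang} also use two-sided curvature bounds.

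These analyses treat one step as a perturbation of a flat step, so $\sqrt\delta$ has to be below the smallest radius of curvature. The diffusion has no such sensitivity: its mixing is controlled by a lower curvature bound, and so is that of kinetic samplers with Gaussian velocities \citep{eberlelorler}. This leaves a basic question. \emph{Must the stepsize resolve the curvature for the walk to follow the diffusion?} A test case is the surface of a polytope whose edges are rounded at a scale far below $\sqrt\delta$. There, general noise leaves no known measure invariant, and it may be designed to steer the walk into the regions of large curvature.

\subsection*{Main Goals and Contributions of This Paper}

\paragraph{Goal I.} The first goal is to bound the distance between \eqref{e:walk} and \eqref{e:sde} using only lower bounds on the geometry, and only moments of the noise.

\paragraph{Main theoretical contributions associated with Goal I.}
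Assume lower bounds on the sectional curvature and on the volume of unit balls, a bounded Lipschitz drift, and exponential tails for the noise.
\begin{itemize}
\item[--] Theorem~\ref{t:main} gives $W_1(x_k,y(k\delta))\le C\delta^{1/2-\eps}$ from every starting point, on bounded time intervals. The bound is uniform in time when the diameter is bounded.
\item[--] Corollary~\ref{c:path} couples the two trajectories on a bounded time interval so that their expected maximal distance is at most $C\delta^{1/6-\eps}$. Thus Donsker's invariance principle holds uniformly over this class of manifolds and noises.
\item[--] Theorem~\ref{t:deficit} is the geometric input. It shows that, on average over the center, a ball of radius $r$ misses only a fraction $O(r^{2-\eps})$ of the volume of the model ball.
\end{itemize}

\paragraph{Goal II.} The second goal is to decide whether these geometric assumptions can be weakened to those that suffice for the diffusion.

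\paragraph{Main theoretical contributions associated with Goal II.}
Theorem~\ref{t:counter} shows that they cannot, even with no drift and with independent random signs as noise.
\begin{itemize}
\item[--] In dimension $53$, with positive Ricci curvature and a uniform lower volume bound, the walk can stay forever in an arbitrarily small set.
\item[--] In dimension $3$, with sectional curvature at least $-1$ and bounded diameter but no volume bound, its long-time bias can stay bounded away from zero as $\delta\to0$.
\end{itemize}

\section{Preliminaries: notation and key assumptions}

Throughout, $M$ is a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge2$. We write $\dist$ for its distance and $B(x,r)$ for its balls. Integrals over $M$ are with respect to the Riemannian volume. The Euclidean ball of radius $r$ about $0$ is $B_r$, and $\gamma_s(\rho)=(2\pi s)^{-d/2}e^{-\rho^2/(2s)}$. The transition kernel of \eqref{e:sde} is $P_t$, and that of Brownian motion is $P^0_t$. Inside the Wasserstein distance $W_1$, a random variable stands for its law.

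\begin{assumption}\label{a:sec}
All sectional curvatures of $M$ are at least $-\kappa$, where $\kappa\ge0$.
\end{assumption}

Let $V_\kappa(r)$ be the volume of a ball of radius $r$ in the simply connected $d$-dimensional space of curvature $-\kappa$. Our estimates are phrased in terms of the \emph{volume deficit}
\[
\theta(x,r):=1-\frac{\vol B(x,r)}{V_\kappa(r)} .
\]
By the Bishop--Gromov theorem, $\theta(x,r)$ lies in $[0,1]$ and is nondecreasing in $r$.

\begin{assumption}\label{a:vol}
There is $v\in(0,1]$ such that $\theta(x,1)\le 1-v$ for all $x\in M$.
\end{assumption}

\begin{assumption}\label{a:drift}
The vector field $\beta$ is smooth, $|\beta|\le L_\beta$, and $|\nabla_u\beta|\le L_\beta'|u|$ for all tangent vectors $u$.
\end{assumption}

Let $\F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$.

\begin{assumption}\label{a:noise}
Almost surely, for all $k$ and all $u\in T_{x_k}M$,
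\[
\E[\xi_k\mid\F_k]=0,\qquad \E[\ip{\xi_k,u}^2\mid\F_k]=|u|^2,\qquad \E[e^{|\xi_k|/L_\xi}\mid\F_k]\le2 .
\]
\end{assumption}

This covers Gaussian noise and the bounded random vector fields of \citet{czs}. The walk need not be Markov. Conditionally on $\F_j$, the walk $(x_{j+k})_{k\ge0}$ again satisfies Assumption~\ref{a:noise}, and we use this without comment.

We always take $\delta\in(0,1]$ and $\eps\in(0,\frac12)$. We call $(d,\kappa,v,L_\beta,L_\beta',L_\xi)$ \emph{the parameters}. Constants $C,c>0$ may change from line to line. They depend only on the parameters, on $\eps$, and on any subscripts shown.

\section{Diffusion Approximation under One-Sided Bounds}

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:sec}--\ref{a:noise} hold, and start \eqref{e:sde} and \eqref{e:walk} from the same arbitrary point.
\begin{enumerate}
\item[(i)] For every $T>0$ and all $k\le T/\delta$, we have $W_1(x_k,y(k\delta))\le C_T\,\delta^{1/2-\eps}$.
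\item[(ii)] If $\diam M\le D$, then $W_1(x_k,y(k\delta))\le C_D\,\delta^{1/2-\eps}$ for all $k\ge0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:path}
In the setting of Theorem~\ref{t:main}(i), the two processes can be coupled so that
\[
\E\Bigl[\max_{k\le T/\delta}\dist(x_k,y(k\delta))\Bigr]\le C_T\,\delta^{1/6-\eps}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{s:main}.

\subsection{Discussion of Theorem~\ref{t:main}}

\paragraph{The exponent.} Take $M=\R^d$, $\beta=0$, $x_0=0$, and noise with independent $\pm1$ coordinates. Then $x_k\in\sqrt\delta\,\mathbb Z^d$, so the error is at least $c\sqrt\delta$ for $k\ge1$. Theorem~\ref{t:main} is therefore sharp up to $\eps$. We do not claim this for Corollary~\ref{c:path}.

\paragraph{Convex hypersurfaces.} Let $M$ be the smooth boundary of a convex body in $\R^{d+1}$ that contains a unit ball and lies in a ball of radius $D$. Then $\kappa=0$, $\diam M\le\pi D$, and $v$ can be chosen in terms of $d$ and $D$. By Theorem~\ref{t:main}(ii) and \eqref{e:mix} below, $O(\omega^{-2-\eps})$ steps of \eqref{e:walk} bring its law within $\omega$ of the invariant law of \eqref{e:sde} in $W_1$. The count does not depend on how sharp the edges and corners of the body are.

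\paragraph{Comparison with earlier bounds.} Relative to Theorem~2 and Lemma~5 of \citet{czs}, the exponent rises from $1/6$ to nearly $1/2$. The upper curvature bound, the curvature derivatives and all regularity of the noise disappear. In exchange we need Assumption~\ref{a:vol}, which they do not. Also, their dependence on the smoothness constants is polynomial, whereas our constants are not explicit.

\subsection{Proof Sketch and Theoretical Contributions}

The proof uses the volume deficit in the role usually played by the curvature tensor. In the informal parts of this sketch, $\kappa=0$ and $\beta=0$.

\paragraph{I. The one-step error is linear in the volume deficit.} \citet{cheegeryau} showed that the heat kernel is at least $\gamma_s(\dist)$. By Toponogov's theorem, $\dist(\Exp_xw,\Exp_xw')\le|w-w'|$ as soon as \emph{one} of the two geodesics is minimizing. Hence $P_s(\Exp_xw,\cdot)$ and the image of $\N(w,sI)$ under $\Exp_x$ have a common part. For $|w|$ of order $\sqrt s$, its mass is roughly $1-\theta(x,\sqrt s)$, even if $w$ lies beyond the cut locus. We apply this at all dyadic scales $r\ge\sqrt\delta$ in the single tangent space $T_xM$, where the matching of two moments can be used. Lindeberg's method then charges a step from $x$ about
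\begin{equation}\label{e:heur}
\delta^{3/2}\sum_{r}\frac{\theta(x,r)}{r^2}
\end{equation}
in addition to its Euclidean cost. The precise statement is Lemma~\ref{l:onestep}.

\paragraph{II. The volume deficit decays almost quadratically on average.}

\begin{theorem}\label{t:deficit}
Under Assumptions~\ref{a:sec} and~\ref{a:vol}, for all $x\in M$ and $0<r\le R\le1$,
\[
\int_{B(x,R)}\theta(y,r)\,dy\le C R^d\,(r/R)^{2-\eps},
\]
where $C$ depends only on $d,\kappa,v,\eps$.
\end{theorem}

\citet{klp} introduced this average in their study of geodesic flows on Alexandrov spaces, and proved that it is $O(r)$. \citet{bms} proved that it is $o(r)$ on each non-collapsed space without boundary that has a lower Ricci bound. The coefficient of $r^2$ as $r\to0$ on a smooth manifold is controlled by the scalar curvature estimate of \citet{petrunin}. None of these statements gives the nearly quadratic bound, uniform over manifolds and scales, that \eqref{e:heur} requires. We deduce it from the following local estimate and the quantitative stratification of \citet{cheegernaber}.

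\begin{lemma}\label{l:improve}
Let Assumption~\ref{a:sec} hold. Let $r\le1$, $\lambda\le\frac1{10}$ and $\eta:=\theta(x,20r)+\kappa r^2$. Then
\[
\sup_{y\in B(x,r/4)}\theta(y,\lambda r)\le C\eta,\qquad
r^{-d}\int_{B(x,r/4)}\theta(y,\lambda r)\,dy\le C(\lambda^2+\eta)\,\eta .
\]
\end{lemma}

The proof, in Appendix~\ref{s:deficit}, uses averaged distance functions as coordinates, following \citet{otsushioya}. It then bounds volumes from below using coordinate segments, in the spirit of \citet{klp}. What makes it work is that the distortion of the chart is \emph{linear} in $\eta$, and that the terms linear in the distortion cancel after averaging.

\paragraph{III. The walk cannot concentrate where the deficit is large.} To turn the volume average in Theorem~\ref{t:deficit} into an average along the walk, we need the following.

\begin{lemma}\label{l:smallball}
Under Assumptions~\ref{a:sec}--\ref{a:noise} there is $t_0\in(0,1]$, depending only on the parameters and $\eps$, such that for $0<t=k\delta\le t_0$, $r\ge\sqrt\delta$ and $q\in M$,
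\[
\Pr\bigl(x_k\in B(q,r)\bigr)\le C\,(r/\sqrt t)^{d-\eps}.
\]
\end{lemma}

In Appendix~\ref{s:small} we show that the walk itself satisfies the Cheeger--Yau bound approximately. This gives a uniform central limit theorem without a rate. We then iterate that statement over scales, as in the perturbation method of \citet{caffarelli}.

\section{Necessity of the Geometric Assumptions}

Let $E_1,\dots,E_d$ be a smooth global orthonormal frame. The \emph{sign walk} for this frame is \eqref{e:walk} with $\beta=0$ and $\xi_k=\sum_i\pm E_i(x_k)$, where all signs are independent and uniform. It satisfies Assumption~\ref{a:noise} with $L_\xi=2\sqrt d$.

\begin{theorem}\label{t:counter}
There are absolute constants $c,v,T>0$ with the following property. For every $\delta\in(0,1]$, each of the two classes below contains a manifold, with a frame and a starting point, whose sign walk satisfies $W_1(x_k,y(k\delta))\ge c$ whenever $k\delta\ge T$.
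\begin{enumerate}
\item[(i)] Complete $53$-manifolds with $\Ric>0$ and $\vol B(x,r)\ge vV_0(r)$ for all $x$ and $r$.
\item[(ii)] Closed $3$-manifolds with sectional curvature at least $-1$ and diameter at most $4$.
\end{enumerate}
\end{theorem}

\subsection{Discussion and Proof Outline of Theorem~\ref{t:counter}}

Both examples use a submanifold to which every possible step returns exactly. In (i), a valley in a warping function bends the geodesics back, and the positive curvature of a high-dimensional sphere keeps the Ricci curvature positive. This way of obtaining positive Ricci curvature is that of \citet{nabonnand} and \citet{wei}. In (ii), the walk only uses geodesics that lie in flat tori, while Brownian motion also feels the varying area of the collapsed fibers. The details are in Appendix~\ref{s:counter}.

\newpage
\appendix
\begin{center}\Large\bfseries Contents of the Appendices\end{center}
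\startcontents[sections]
\printcontents[sections]{l}{1}{\setcounter{tocdepth}{2}}

\section{Comparison Results}

\subsection{Known facts}

Let $\Omega_x\subset T_xM$ be the open star-shaped set bounded by the tangent cut locus. Its closure consists of the $w$ with $\dist(x,\Exp_xw)=|w|$. For $w\in\Omega_x$, let $J_x(w)$ be the Jacobian of $\Exp_x$ at $w$, divided by the corresponding Jacobian in curvature $-\kappa$. Put $J_x=0$ off $\Omega_x$. Bishop's theorem gives $0\le J_x\le1$. The model Jacobian is at least $1$, so on $\Omega_x$ the Jacobian of $\Exp_x$ is at least $J_x$, and
\begin{equation}\label{e:J}
\int_{B_r}(1-J_x(w))\,dw\le V_\kappa(r)\,\theta(x,r).
\end{equation}

Toponogov's hinge theorem requires only one side of the hinge to be minimizing \citep[Thm.~2.2]{cheegerebin}. It gives, for $u\in\overline\Omega_x$, any $w\in T_xM$, and $R\ge\max\{|u|,|w|\}$,
\begin{align}
\dist(\Exp_xw,\Exp_xu)&\le\frac{\sinh(\sqrt\kappa R)}{\sqrt\kappa R}\,|w-u|,\label{e:hinge}\\
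\dist(\Exp_xw,\Exp_xu)^2&\le|u|^2-2\ip{w,u}+(1+\sqrt\kappa\,|u|)\,|w|^2 .\label{e:cosine}
\end{align}
The fraction is read as $1$ if $\kappa=0$. The second line uses the model-space inequality of \citet{zhangsra} and $r\coth r\le1+r$.

Coupling by parallel transport \citep[Sec.~2.3]{wang} shows that
\begin{equation}\label{e:parallel}
P_t(z,\cdot)\text{ and }P_t(z',\cdot)\text{ can be coupled at distance at most }e^{Ct}\dist(z,z')\text{ almost surely.}
\end{equation}
In particular $\Lip(P_tf)\le e^{Ct}\Lip(f)$. If $\diam M\le D$, coupling by reflection \citep{wang,eberle} gives
\begin{equation}\label{e:mix}
\Lip(P_tf)\le C_De^{-c_Dt}\Lip(f).
\end{equation}
Neither of these uses Assumption~\ref{a:vol}. Finally, under a lower Ricci bound and Assumption~\ref{a:vol}, the density of $P^0_s$ satisfies \citep{liyau}
\begin{equation}\label{e:liyau}
p^0_s(z,z')\le Cs^{-d/2}e^{-c\,\dist(z,z')^2/s}\qquad(0<s\le1).
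\end{equation}

\paragraph{Rescaling.} For $t\le1$, replace $g$ by $g/t$ and divide time by $t$. This turns \eqref{e:walk} into a walk with stepsize $\delta/t$ and parameters $(d,\kappa t,v,L_\beta\sqrt t,L_\beta't,L_\xi)$. Our constants therefore remain valid after rescaling.

\subsection{Three consequences}

Let $\phi_t$ be the flow of $\beta$. It is $e^{L_\beta'|t|}$-Lipschitz.

\begin{lemma}[Cheeger--Yau bound with drift]\label{l:cy}
Let $a:=d\kappa+2L_\beta'$. For $s>0$, $z\in M$ and Borel $f\ge0$,
\[
P_sf(z)\ge\int_M f(\phi_sq)\,\gamma_s(\dist(z,q))\,e^{-a(sd+\dist(z,q)^2)}\,dq .
\]
\end{lemma}

\begin{proof}
Start $y$ at $z$. The process $\phi_{-t}(y(t))$ is a Brownian motion for the metrics $g_t=\phi_t^*g$. These satisfy Assumption~\ref{a:sec} and $\partial_tg_t\le2L_\beta'g_t$. Its $g_t$-distance from $q$ is $\rho_t=\dist(y(t),\phi_tq)$. The radial It\^o formula of \citet{kp} says that $\rho_t$ is a real Brownian motion $W$, plus $\int(\frac12\Delta_{g_t}+\partial_t)\rho\,dt$, minus a nondecreasing process. By Laplacian comparison, $Z_t=\rho_t^2$ satisfies
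\begin{equation}\label{e:radial}
dZ_t\le2\sqrt{Z_t}\,dW_t+(d+aZ_t)\,dt .
\end{equation}
Let $\sigma_\tau=\int_0^\tau e^{at}dt$ and $F(\tau,\zeta)=(2\pi\sigma_\tau)^{-d/2}\exp(-e^{a\tau}\zeta/(2\sigma_\tau))$. This function decreases in $\zeta$ and solves $F_\tau=2\zeta F_{\zeta\zeta}+(d+a\zeta)F_\zeta$. So $F(\tau+s-t,Z_t)$, $t\le s$, is a bounded submartingale for each $\tau>0$. Letting $\tau\to0$ shows that the density of $P_s(z,\cdot)$ at $\phi_sq$ is at least $F(s,\dist(z,q)^2)$. To finish, use $\sigma_s\le se^{as}$, $e^{as}/\sigma_s\le a+1/s$, and the lower bound $e^{-sdL_\beta'}$ on the Jacobian of $\phi_s$.
\end{proof}

\begin{lemma}\label{l:moments}
For $t=k\delta\le1$, $p\ge1$ and $q\in M$,
\[
\E\,\dist(x_k,x_0)^p\le C_p\,t^{p/2},\qquad \E\,\dist(x_k,q)^2\le(1+Ct)\,\dist(x_0,q)^2+Ct .
\]
The same bounds hold for $y(t)$, for all $t\le1$.
\end{lemma}

\begin{proof}
Let $Z_k=\dist(x_k,q)^2$ and $w_k=\delta\beta(x_k)+\sqrt\delta\xi_k$. Choose $u_k\in\overline\Omega_{x_k}$ measurably with $\Exp_{x_k}u_k=q$. By \eqref{e:cosine},
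\begin{equation}\label{e:Y}
0\le Z_{k+1}\le Z_k+Y_k,\qquad Y_k:=-2\ip{w_k,u_k}+(1+\sqrt{\kappa Z_k})\,|w_k|^2 .
\end{equation}
Here $\E[Y_k\mid\F_k]\le C\delta(1+Z_k)$, which gives the second bound. Also $\E[|Y_k|^j\mid\F_k]\le C_j(\delta Z_k+\delta^2)^{j/2}$. The binomial theorem therefore gives, for integers $p\ge1$,
\[
\E[Z_{k+1}^p\mid\F_k]\le Z_k^p+C_p\,\delta\,(Z_k^p+Z_k^{p-1}+\delta^{p-1}).
\]
Take $q=x_0$ and use induction on $p$ to get the first bound. For $y(t)$, argue in the same way from \eqref{e:radial}, and use $\dist(q,\phi_tq)\le L_\beta t$.
\end{proof}

\begin{lemma}\label{l:jacobi}
For $w\in\Omega_x$ with $|w|\le3$,
\[
\bigl|(D\Exp_x)_w\,\beta(x)-\beta(\Exp_xw)\bigr|\le C\bigl(|w|+1-J_x(w)\bigr).
\]
\end{lemma}

\begin{proof}
Let $A(t)$, $t\in[0,1]$, be the matrix of $(D\Exp_x)_{tw}$ in a parallel frame. Then $tA(t)$ is a matrix Jacobi field and $S=(tA)'(tA)^{-1}$ is symmetric. Let $S_\kappa$ be the corresponding matrix in curvature $-\kappa$. Hessian comparison gives $N:=S_\kappa-S\succeq0$. We have
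\[
A'=(S_\kappa-I/t-N)A,\qquad A(0)=I,\qquad \|S_\kappa-I/t\|\le\kappa|w|^2,\qquad \int_0^1\tr N\,dt=-\log J_x(w).
\]
Since $N\succeq0$, it follows that $\|A\|\le C$, and then that $\|A(1)-I\|\le C(|w|^2-\log J_x(w))$. Use the latter bound if $J_x(w)\ge\frac12$ and the former otherwise. This gives $\|A(1)-I\|\le C(|w|^2+1-J_x(w))$. Finally, $\beta(\Exp_xw)$ is within $L_\beta'|w|$ of the parallel transport of $\beta(x)$.
\end{proof}

\section{Decay of the Volume Deficit}\label{s:deficit}

\subsection{Proof of Lemma~\ref{l:improve}}

Since $\theta\le1$ and $\vol B(x,r/4)\le Cr^d$, we may assume that $\eta$ is below a small constant depending on $d$. Rescale so that $r=1$; then $\kappa\le\eta$. Write $\ex=\Exp_x$, $\Omega=\Omega_x$, $J=J_x$, and identify $T_xM$ with $\R^d$. By \eqref{e:J},
\begin{equation}\label{e:Jsmall}
|B_{20}\setminus\Omega|\le\int_{B_{20}}(1-J)\le C\eta .
\end{equation}

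\textbf{Step 1: Distances are Euclidean on average.} For $w,a\in\overline\Omega\cap B_{20}$, put $G(w,a)=|w-a|^2-\dist(\ex w,\ex a)^2$. By \eqref{e:hinge}, $G\ge-C\eta$. Fix $w\in\overline\Omega\cap B_5$. Bishop's inequality at $\ex w$ gives
\begin{align*}
\int_{B_{10}}(100-|u|^2)\,du+C\eta&\ge\int_M\bigl(100-\dist(\ex w,q)^2\bigr)_+dq\\
&\ge\int_{\Omega\cap(w+B_{10})}\bigl(100-|w-a|^2+G(w,a)\bigr)J(a)\,da .
\end{align*}
By \eqref{e:Jsmall}, the integral of $G(w,\cdot)$ over $\Omega\cap(w+B_{10})$ is thus at most $C\eta$. Together with $G\ge-C\eta$, this yields
\begin{equation}\label{e:G}
\int_{\Omega\cap B_5}|G(w,a)|\,da\le C\eta .
\end{equation}

\textbf{Step 2: Inner products are Euclidean on average.} Let $y\in B(x,2)$, and write $y=\ex w$ with $w\in\overline\Omega\cap B_2$. Let $U=\Omega\cap(w+B_3)$, so that $\Omega\cap B_1\subset U\subset B_5$. For almost every $a\in U$, the point $\ex a$ lies outside the cut locus of $y$, and we put $V(a)=\Exp_y^{-1}(\ex a)$. Apply \eqref{e:hinge} first at $y$ and then at $x$:
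\begin{align*}
2\ip{V(a),V(a')}&\le|V(a)|^2+|V(a')|^2-\dist(\ex a,\ex a')^2+C\eta\\
&\le2\ip{a-w,a'-w}+G(a,a')+C\eta .
\end{align*}
Let $\Gamma(a,a')=\ip{V(a),V(a')}-\ip{a-w,a'-w}$. By \eqref{e:G}, $\iint_{U\times U}\Gamma_+\le C\eta$. For the other direction we use the positivity of a Gram matrix, as in \citet{langschroeder}. With \eqref{e:Jsmall},
\[
\iint_{U\times U}\Gamma=\Bigl|\int_UV(a)\,da\Bigr|^2-\Bigl|\int_U(a-w)\,da\Bigr|^2\ge-C\eta^2 .
\]
Hence $\iint_{U\times U}|\Gamma|\le C\eta$.

\textbf{Step 3: A chart with distortion $O(\eta)$.} Let $c_d^{-1}=\int_{B_1}a_1^2\,da$, and define $\Psi:B(x,2)\to\R^d$ by
\[
\Psi_i(y)=\frac{c_d}2\int_{\Omega\cap B_1}a_i\bigl(|a|^2-\dist(y,\ex a)^2\bigr)\,da .
\]
Then $\Psi(x)=0$. Cut loci have measure zero, so by dominated convergence $\Psi$ is $C^1$, with $\nabla\Psi_i(y)=c_d\int_{\Omega\cap B_1}a_iV(a)\,da$. The vectors $c_d\int_{B_1}a_i(a-w)\,da$ form the standard basis of $\R^d$. Step~2 and \eqref{e:Jsmall} therefore give
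\[
|\ip{\nabla\Psi_i,\nabla\Psi_j}-\mathbf 1_{i=j}|\le C\eta\qquad\text{everywhere on }B(x,2).
\]
As $\eta$ is small, the singular values of $D\Psi$ lie in $[0.9,1.1]$. Each segment from $0$ in $B_1$ then lifts under $\Psi$ to a curve from $x$ of length less than $1.2$. These lifts define a $C^1$ map $\Xi:B_1\to B(x,2)$ with $\Psi\circ\Xi=\mathrm{id}$. In particular $\Xi$ is injective. A geodesic from $x$ of length less than $1/4$ is mapped by $\Psi$ into $B_{1/3}$, so uniqueness of lifts gives $B(x,1/4)\subset\Xi(B_{1/3})$.

Write $\Xi^*g=I+h$, where $h$ is continuous and $\|h\|\le C\eta$. For $z\in B_{1/3}$, the ball $B(\Xi z,\lambda)$ contains $\Xi(z+B_{(1-C\eta)\lambda})$. Hence $\theta(\Xi z,\lambda)\le C\eta$, which is the first claim.

\textbf{Step 4: Cancellation of the linear terms.} Fix a smooth $F$ on $[0,\infty)$ with $F'<0$ on $[0,4)$, $F=0$ on $[4,\infty)$ and $\int_{\R^d}F(|u|^2)\,du=1$. Let
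\[
m(y)=\lambda^{-d}\int_MF\bigl(\dist(y,q)^2/\lambda^2\bigr)\,dq .
\]
This is a weighted average of $\vol B(y,\rho)/V_0(\rho)$ over $\rho\in(0,2\lambda)$, and a fixed positive part of the weight is on $\rho\ge\lambda$. By monotonicity of $\theta$,
\begin{equation}\label{e:m}
1-m(y)\ge c\,\theta(y,\lambda)-C\eta\lambda^2 .
\end{equation}
For $z\in B_{1/2}$ and $u\in B_3$, the image of a segment gives
\[
\lambda^{-2}\,\dist(\Xi z,\Xi(z+\lambda u))^2\le|u|^2+\int_0^1h_{z+s\lambda u}(u,u)\,ds .
\]
The volume density in the chart is $1+\frac12\tr h+O(\eta^2)$. Since $F$ is nonincreasing,
\[
m(\Xi z)\ge1-C\eta^2+\int_{B_3}\Bigl[F'(|u|^2)\int_0^1h_{z+s\lambda u}(u,u)\,ds+\tfrac12F(|u|^2)\tr h_{z+\lambda u}\Bigr]du .
\]
Integrate in $z$ against a fixed smooth $\chi\ge0$ that equals $1$ on $B_{1/3}$ and is supported in $B_{1/2}$. Shift $z$ so that $h$ is evaluated at $z$, and expand
\[
\chi(z-s\lambda u)=\chi(z)-s\lambda\ip{\nabla\chi(z),u}+O(\lambda^2).
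\]
The terms with $\chi(z)$ cancel, because $\int F'(|u|^2)\,uu^{\mathsf T}du=-\frac12I$. The terms with $\nabla\chi$ are odd in $u$ and integrate to zero. The rest is $O(\lambda^2\eta)$. Thus $\int\chi(z)(1-m(\Xi z))\,dz\le C(\lambda^2\eta+\eta^2)$, and \eqref{e:m} gives the second claim. \qed

\subsection{Proof of Theorem~\ref{t:deficit}}

By rescaling we may take $R=1$.

\textbf{Step 1: Points of large deficit.} We claim that for each $\alpha>0$,
\begin{equation}\label{e:strat}
\vol\{z\in B(x,2):\theta(z,r)>\alpha\}\le C_\alpha r^{2-\eps}\qquad(0<r\le1).
\end{equation}
Call a ball $B(z,s)$ \emph{$\eta$-split} if it is within Gromov--Hausdorff distance $\eta s$ of the $s$-ball about the vertex of a metric cone of the form $\R^{d-1}\times C(Y)$. Let $S_{\eta,r}$ be the set of $z$ for which no $B(z,s)$ with $s\in[r,1]$ is $\eta$-split. Under lower Ricci and volume bounds, \citet{cheegernaber} prove that $\vol(S_{\eta,r}\cap B(x,2))\le C_\eta r^{2-\eta}$.

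By \citet{cheegercolding}, volumes of balls converge along non-collapsed sequences of manifolds with a lower Ricci bound, and a tangent cone of the limit that splits off $\R^{d-1}$ is $\R^d$. Fix $c_0\in(0,1)$ with $V_0(c_0)/V_\kappa(c_0)\ge1-\alpha/2$. By Gromov compactness and these two facts, there is $\eta\le\eps$, depending only on $d,\kappa,v,\alpha,\eps$, such that every $\eta$-split ball $B(z,s)$ with $s\le1$ satisfies $\vol B(z,c_0s)\ge(1-\alpha/2)V_0(c_0s)$. Then $\theta(z,c_0s)\le\alpha$. So for $r\le c_0$ the set in \eqref{e:strat} lies in $S_{\eta,r/c_0}$, and the claim follows. For $r>c_0$ it is trivial.

\textbf{Step 2: Iteration.} Let $I(r)=\int_{B(x,1+r)}\theta(y,r)\,dy$ and $\mu\le1/200$. Apply the second bound of Lemma~\ref{l:improve} at scale $r/20$ with $\lambda=20\mu$, and integrate over all centers $z\in B(x,1+r)$. Each $y\in B(x,1+\mu r)$ is counted with weight $\vol B(y,r/80)\ge cr^d$. Therefore
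\[
I(\mu r)\le C\int_{B(x,1+r)}\bigl(\mu^2\theta(z,r)+\theta(z,r)^2+r^2\bigr)\,dz .
\]
Use $\theta^2\le\mu^2\theta+\mathbf 1_{\theta>\mu^2}$ and \eqref{e:strat}. This gives $I(\mu r)\le C_1\mu^2I(r)+C_\mu r^{2-\eps}$, with $C_1$ independent of $\mu$. Fix $\mu$ with $C_1\mu^\eps\le\frac12$. Then $I(\mu^j)/\mu^{j(2-\eps)}$ is bounded in $j$. Since $I$ is nondecreasing, the theorem follows. \qed

\section{Non-Concentration of the Walk}\label{s:small}

\subsection{A uniform central limit theorem}

\begin{lemma}\label{l:crude}
For every $\omega>0$ there are $n_0$ and $t_0\in(0,1]$, depending only on $\omega$ and the parameters, such that $W_1(x_n,P^0_t(x_0,\cdot))\le\omega\sqrt t$ whenever $n\ge n_0$ and $t=n\delta\le t_0$.
\end{lemma}

\begin{proof}
Rescale so that $t=1$. By the choice of $n_0$ and $t_0$, we can then make $\delta$, $\kappa$ and $L_\beta$ as small as we like. We write $o(1)$ for a quantity that tends to zero with $\delta+\kappa+L_\beta$, uniformly over manifolds, walks and starting points. In this limit the auxiliary scales and the Lipschitz constants of test functions are held fixed. Constants $C$ do not depend on them.

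\textbf{Step 1: The Cheeger--Yau bound for the walk.} Fix $R\le\frac12$, put $s=R^{9/4}$, and let $|m\delta-s|\le\delta$. Fix also $\sigma\in(0,1)$, and let $q\in B(x_0,1)$. In the notation of \eqref{e:Y}, Assumption~\ref{a:noise} gives
\[
\bigl|\E[Y_k\mid\F_k]-\delta d\bigr|+\bigl|\E[Y_k^2\mid\F_k]-4\delta Z_k\bigr|+\E[|Y_k|^3\mid\F_k]\le o(1)\,\delta\,(1+Z_k)^2 .
\]
The function $F(\tau,\zeta)=\gamma_\tau(\sqrt\zeta)$ decreases in $\zeta$ and solves $F_\tau=2\zeta F_{\zeta\zeta}+d\,F_\zeta$. Its derivatives are bounded on $\{\tau\ge\sigma,\ \zeta\ge0\}$. By \eqref{e:Y} and Taylor's theorem, for $\tau\ge\sigma$,
\[
\E[F(\tau,Z_{k+1})\mid\F_k]\ge F(\tau+\delta,Z_k)-o(1)\,\delta\,(1+Z_k)^2 .
\]
Summing over $k<m$ and using Lemma~\ref{l:moments}, we get
\[
\E\,\gamma_\sigma(\dist(x_m,q))\ge\gamma_{\sigma+s}(\dist(x_0,q))-o(1).
\]
Multiply by $f(q)$, where $f:M\to[0,1]$ is Lipschitz, and integrate over $q\in B(x_0,1)$. By Bishop's theorem, $\int f(q)\gamma_\sigma(\dist(z,q))\,dq\le f(z)+\Lip(f)\sqrt{\sigma d}+o(1)$ for all $z$. As $\sigma$ is arbitrary,
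\begin{equation}\label{e:lower}
\E f(x_m)\ge\int_{B(x_0,1)}f(q)\,\gamma_s(\dist(x_0,q))\,dq-o(1).
\end{equation}

\textbf{Step 2: One block.} Monotonicity of $\theta$ gives
\[
\int_{B(x_0,1)}\gamma_s(\dist(x_0,q))\,dq\ge(1-\theta(x_0,R))\int_{B_R}\gamma_s(|u|)\,du\ge1-\theta(x_0,R)-CR^{3/2}.
\]
Applying \eqref{e:lower} to $f$ and to $1-f$, we obtain
\begin{equation}\label{e:twosided}
\Bigl|\E f(x_m)-\int_{B(x_0,1)}f(q)\,\gamma_s(\dist(x_0,q))\,dq\Bigr|\le\theta(x_0,R)+CR^{3/2}+o(1).
\end{equation}
By Lemma~\ref{l:cy} with zero drift, both \eqref{e:lower} and \eqref{e:twosided} also hold with $P^0_sf(x_0)$ in place of $\E f(x_m)$.

Take a $1$-Lipschitz function that vanishes at $x_0$, and truncate it to $[-R,R]$. By Lemma~\ref{l:moments} with $p=12$, this changes either expectation by at most $Cs^6R^{-11}=CR^{5/2}$. Applying \eqref{e:twosided} to an affine image of the truncated function gives
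\begin{equation}\label{e:block}
W_1(x_m,P^0_s(x_0,\cdot))\le4R\,\theta(x_0,R)+CR^{5/2}+o(1).
\end{equation}

\textbf{Step 3: Most blocks start at a point of small deficit.} Let $b_R=\min\{1,R^{-3/2}\theta(\cdot,R)\}$. By Bishop's theorem, $b_R$ is Lipschitz with a constant that depends only on $R$ and the parameters. Theorem~\ref{t:deficit} with $\eps=\frac14$ gives $\int_{B(z,1)}b_R\le CR^{1/4}$ for all $z$. Assumption~\ref{a:vol} gives $\theta(\cdot,R)\le(1-v)b_R+R^{3/2}$. So if $R'$ is small enough in terms of $R$, then \eqref{e:twosided} with $f=b_{R'}$ yields
\[
\E\,b_{R'}(x_m)\le(1-v)\,b_R(x_0)+CR^{3/2}+o(1).
\]
Choose $R_1>\dots>R_N$, with $R_{i+1}\le R_i/2$, so that this holds for each consecutive pair. Arrange also that $s_N=R_N^{9/4}$ is the reciprocal of an integer. Applying the inequality on $N-1$ consecutive time intervals, we get
\begin{equation}\label{e:bad}
\Pr\bigl(\theta(x_k,R_N)\ge R_N^{3/2}\bigr)\le\E\,b_{R_N}(x_k)\le(1-v)^{N-1}+CR_1+o(1)\qquad\text{for }k\delta\ge4R_1^2 .
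\end{equation}

\textbf{Step 4: Coupling.} Split the $n$ steps into $1/s_N$ blocks, each of duration within $\delta$ of $s_N$. Block by block, we couple the walk with a Markov chain that has kernel $P^0_{s_N}$ and starts at $x_0$. Let $X,Q$ be the two positions at the start of a block, and $X',Q'$ those at its end. All expectations below are conditional on the past of both processes. Let $\psi(\rho)=\sqrt{1+\rho^2}-1$. It is increasing, convex and $1$-Lipschitz, and it is a concave function of $\rho^2$.

Suppose $\theta(X,R_N)<R_N^{3/2}$. Couple $X'$ with a sample of $P^0_{s_N}(X,\cdot)$ by \eqref{e:block}, and couple that sample with $Q'$ by \eqref{e:parallel}. Then
\[
\E\,\psi(\dist(X',Q'))\le(1+Cs_N)\,\psi(\dist(X,Q))+Cs_NR_N^{1/4}+o(1).
\]
Otherwise, move the two processes independently. The second bound of Lemma~\ref{l:moments}, applied to each in turn, and Jensen's inequality give
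\[
\E\,\psi(\dist(X',Q'))\le(1+Cs_N)\,\psi(\dist(X,Q))+Cs_N .
\]
Sum over the blocks and use \eqref{e:bad}. By convexity of $\psi$,
\[
\psi\bigl(W_1(x_n,P_1^0(x_0,\cdot))\bigr)\le C\bigl(R_1^{1/4}+(1-v)^{N-1}\bigr)+o(1).
\]
Choose $R_1$ small and $N$ large, and then choose $n_0$ and $t_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:smallball}}

Let $f_r(z)=(1+\dist(z,q)/r)^{-d-1}$, and let $A\ge2$ be an integer. We claim that there are $n_0,t_0$ depending on $A$, and $C_1$ independent of $A$, such that
\begin{equation}\label{e:scale}
\E f_r(x_n)\le C_1A^{-d}f_{Ar}(x_0)\qquad\text{whenever }n\ge n_0\text{ and }s:=n\delta=(Ar)^2\le t_0 .
\end{equation}
For $z\notin B(q,Ar)$ we have
\[
f_r(z)\le CA^{-d-1}f_{Ar}(z)\le CA^{-d-1}f_{Ar}(x_0)\bigl(1+\dist(z,x_0)/\sqrt s\bigr)^{d+1}.
\]
By Lemma~\ref{l:moments}, such $z$ contribute at most $CA^{-d-1}f_{Ar}(x_0)$ to $\E f_r(x_n)$, and likewise to $P^0_sf_r(x_0)$. Since $\int_{B(q,Ar)}f_r\le Cr^d$, the bound \eqref{e:liyau} now gives $P^0_sf_r(x_0)\le CA^{-d}f_{Ar}(x_0)$.

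Put $\rho=\dist(x_0,q)/\sqrt s$. If $\rho\ge A^d$, then Lemma~\ref{l:moments} gives
\[
\Pr(x_n\in B(q,Ar))\le C\rho^{-d-2}\le CA^{-d}f_{Ar}(x_0),
\]
and \eqref{e:scale} follows. If $\rho<A^d$, apply Lemma~\ref{l:crude} with $\omega=A^{-d-1}(1+A^d)^{-d-1}$. Since $\Lip(f_r)\le(d+1)/r$,
\[
\E f_r(x_n)-P_s^0f_r(x_0)\le(d+1)A\omega\le(d+1)A^{-d}f_{Ar}(x_0),
\]
and \eqref{e:scale} follows again.

Fix $A$ with $A^\eps\ge C_1$. Enlarging $r$ by a bounded factor, we may assume that $r^2/\delta$ is an integer that is at least $n_0$. Let $j\ge0$ be maximal with $\sum_{i=1}^j(A^ir)^2\le t$, so that $A^jr\ge c\sqrt t$. Apply \eqref{e:scale} $j$ times, going backwards from time $t$. This gives $\E f_r(x_k)\le A^{-j(d-\eps)}\le C(r/\sqrt t)^{d-\eps}$. Finally, $f_r\ge2^{-d-1}$ on $B(q,r)$. \qed

\section{Proof of the Diffusion Approximation}\label{s:main}

Put $\ell=\delta^{-\eps}$. In this appendix, $X\lesssim Y$ means $X\le C\ell^{K}Y$, where $K$ depends only on $d$. Since $\eps$ is arbitrary, it suffices to bound the error in Theorem~\ref{t:main} by $\lesssim\sqrt\delta$, with the stated dependence on $T$ or $D$. We may assume that $\delta$ is small, because otherwise the theorem follows from Lemma~\ref{l:moments} or from the diameter bound. We use repeatedly that
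\begin{equation}\label{e:tail}
\text{if }s\le1\text{ and }\E|X|^p\le C_ps^{p/2}\text{ for all }p,\quad\text{then}\quad\E\bigl[(1+|X|)\mathbf 1_{|X|>\ell\sqrt s}\bigr]\le C\delta^2 .
\end{equation}

\subsection{The diffusion seen from one tangent space}

In this subsection we fix $x\in M$, and write $\ex=\Exp_x$, $\Omega=\Omega_x$, $J=J_x$ and $b=\beta(x)$.

\begin{lemma}\label{l:gauss}
Let $\delta\le s\le\ell^{-2}$, $R=\ell\sqrt s$, and let $w\in T_xM$ with $|w|\le R$. If $W\sim\N(w,sI)$, then
\[
W_1\bigl(P_s(\ex w,\cdot),\ \ex(W+sb)\bigr)\lesssim\sqrt s\,\bigl(\theta(x,3R)+s\bigr).
\]
\end{lemma}

\begin{proof}
Write $\theta=\theta(x,3R)$, and let $\mathcal G$ be the event $|W-w|\le R$. As $\delta$ is small, $s|b|\le R$. The density of $W$ is at most $s^{-d/2}$, so \eqref{e:J} gives
\begin{equation}\label{e:EJ}
\E\bigl[(1-J(W+\tau b))\,\mathbf 1_{\mathcal G}\bigr]\lesssim\theta\qquad(0\le\tau\le s).
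\end{equation}

\textbf{Step 1: Comparison with $\phi_s(\ex W)$.} For $u\in\Omega$ with $|u-w|\le R$, inequality \eqref{e:hinge} gives $\dist(\ex w,\ex u)\le(1+CR^2)|w-u|$. Substitute $q=\ex u$ in Lemma~\ref{l:cy}. For $f\ge0$ we get
\[
P_sf(\ex w)\ge e^{-C\ell^2R^2}\,\E\bigl[f(\phi_s(\ex W))\,J(W)\,\mathbf 1_{\mathcal G}\bigr].
\]
The right side defines a measure that is dominated both by $P_s(\ex w,\cdot)$ and by the law of $\phi_s(\ex W)$. By \eqref{e:EJ} and \eqref{e:tail}, its mass is $1-m$ with $m\lesssim\theta+s$. Leave this common part in place, and transport the rest through $x$. By Lemma~\ref{l:moments} and \eqref{e:tail}, the mass outside $B(x,4R)$ costs at most $C\delta^2$. Hence
\[
W_1\bigl(P_s(\ex w,\cdot),\phi_s(\ex W)\bigr)\le8Rm+C\delta^2\lesssim\sqrt s\,(\theta+s).
\]

\textbf{Step 2: The flow is almost a translation.} It remains to bound the expectation of $X=\dist(\phi_s(\ex W),\ex(W+sb))$. Always $X\le2|W|+2L_\beta s$, so the complement of $\mathcal G$ contributes at most $C\delta^2$. By \eqref{e:EJ}, the part of $\mathcal G$ on which $W\notin\Omega$ or $W+sb\notin\Omega$ contributes $\lesssim R\theta$.

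On the rest of $\mathcal G$, the relatively open set $S=\{\tau\in[0,s]:W+\tau b\in\Omega\}$ contains $0$ and $s$. Consider the curve $z(\tau)=\phi_{-\tau}(\ex(W+\tau b))$. By \eqref{e:hinge}, its restriction to $S$ is $C$-Lipschitz, even across the gaps of $S$. By Lemma~\ref{l:jacobi}, its speed at $\tau\in S$ is at most $C(R+1-J(W+\tau b))$. Extend $\tau\mapsto\dist(z(0),z(\tau))$ from $S$ to a $C$-Lipschitz function on $[0,s]$, and integrate the derivative of the extension. Since $J(W+\tau b)=0$ for $\tau\notin S$,
\[
X\le C\,\dist(z(0),z(s))\le C\int_0^s\bigl(R+1-J(W+\tau b)\bigr)\,d\tau .
\]
By \eqref{e:EJ}, this contributes $\lesssim s(R+\theta)\lesssim\sqrt s\,(\theta+s)$.
\end{proof}

Let $f$ be $1$-Lipschitz and $u_t=P_tf$. Put $\Lambda(t)=\sup\{\Lip(u_\tau):(t-1)_+\le\tau\le t\}$. Let $\Sigma$ be the set of numbers $2^j\delta$, $j\ge0$, that are at most $\ell^{-2}$. Note that $|\Sigma|\lesssim1$.

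\begin{lemma}[One-step error]\label{l:onestep}
Let $\xi\in T_xM$ satisfy the moment conditions of Assumption~\ref{a:noise}, and let $t\ge0$ be a multiple of $\delta$. Then
\[
\bigl|\E\,u_t(\ex(\delta b+\sqrt\delta\,\xi))-u_{t+\delta}(x)\bigr|\lesssim\Lambda(t)\,\delta^{3/2}\Bigl(1+\frac1{t+\delta}+\sum_{\sigma\in\Sigma}\frac{\theta(x,3\ell\sqrt\sigma)}{\sigma}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\tilde u_\tau=u_\tau\circ\ex$, and let $H_s$ be the Markov semigroup on $T_xM$ with $H_s(w,\cdot)=\N(w+sb,sI)$. Let $\nu$ be the law of $\delta b+\sqrt\delta\xi$ minus $\N(\delta b,\delta I)$. By Lemma~\ref{l:gauss} with $w=0$ and $s=\delta$, it suffices to bound $\int\tilde u_t\,d\nu$.

The signed measure $\nu$ annihilates polynomials of degree at most two. A third-order Taylor expansion of the Gaussian density therefore gives
\begin{equation}\label{e:tv}
\|\nu H_s\|_{\mathrm{TV}}\le C\bigl(\delta/\max\{\delta,s\}\bigr)^{3/2}\qquad(s\ge0).
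\end{equation}
For $s\le1$, the measure $|\nu H_s|$ is at most the sum of two probability measures, each of which satisfies \eqref{e:tail} at the scale $\max\{\delta,s\}$.

Let $s_0=0$ and $s_j=2^{j-1}\delta$ for $j\ge1$. Then $\sigma_j:=s_{j+1}-s_j=\max\{\delta,s_j\}$. Let $N$ be maximal with $s_N\le\min\{t,\ell^{-2}\}$. Telescoping gives
\[
\tilde u_t=\sum_{j<N}H_{s_j}e_j+H_{s_N}\tilde u_{t-s_N},\qquad e_j:=\tilde u_{t-s_j}-H_{\sigma_j}\tilde u_{t-s_{j+1}} .
\]
Since $u_{t-s_j}=P_{\sigma_j}u_{t-s_{j+1}}$, Lemma~\ref{l:gauss} shows that
\[
|e_j(w)|\lesssim\Lambda(t)\sqrt{\sigma_j}\,\bigl(\theta(x,3\ell\sqrt{\sigma_j})+\sigma_j\bigr)\qquad\text{for }|w|\le\ell\sqrt{\sigma_j}.
\]
For all $w$, Lemma~\ref{l:moments} and $\dist(x,\ex w)\le|w|$ give $|e_j(w)|\le C\Lambda(t)(1+|w|)$. By \eqref{e:tv} and \eqref{e:tail},
\[
\Bigl|\int H_{s_j}e_j\,d\nu\Bigr|\lesssim\Lambda(t)\,\delta^{3/2}\Bigl(\frac{\theta(x,3\ell\sqrt{\sigma_j})}{\sigma_j}+1\Bigr).
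\]
For the last term, note that $\nu H_{s_N}$ has total mass zero and that $|\tilde u_{t-s_N}(w)-\tilde u_{t-s_N}(0)|\le\Lambda(t)|w|$. Its integral against $\nu$ is thus $\lesssim\Lambda(t)\delta^{3/2}/\sigma_N$. Finally, $1/\sigma_N\lesssim1+1/(t+\delta)$.
\end{proof}

\subsection{The volume deficit along the walk}

\begin{lemma}\label{l:occupation}
For $r\ge\sqrt\delta$ and $k\ge0$, we have $\E\,\theta(x_k,r)\lesssim r^2\bigl(1+\frac1{(k+1)\delta}\bigr)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the largest multiple of $\delta$ that is at most $\min\{k\delta,t_0,\ell^{-2}/4\}$, with $t_0$ from Lemma~\ref{l:smallball}. It suffices to prove $\E\,\theta(x_k,r)\lesssim r^2/(\tau+\delta)$. Since $\theta\le1$, we may assume $200r\le\sqrt\tau$.

Apply the first bound of Lemma~\ref{l:improve} at scale $10r$ with $\lambda=\frac1{10}$, and average over centers $z\in B(x_k,r)$:
\[
\theta(x_k,r)\le Cr^2+Cr^{-d}\int_M\mathbf 1_{x_k\in B(z,r)}\,\theta(z,200r)\,dz .
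\]
Condition on the past up to step $k-\tau/\delta$, and let $z_0$ be the position at that step. By \eqref{e:tail}, $\dist(x_k,z_0)\le\ell\sqrt\tau$ except with probability $C\delta^2$. Lemma~\ref{l:smallball} and then Theorem~\ref{t:deficit} give
\[
\E\,\theta(x_k,r)\le Cr^2+Cr^{-d}\Bigl(\frac r{\sqrt\tau}\Bigr)^{d-\eps}\int_{B(z_0,2\ell\sqrt\tau)}\theta(z,200r)\,dz\lesssim\Bigl(\frac r{\sqrt\tau}\Bigr)^{2-2\eps}\lesssim\frac{r^2}\tau .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:path}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $f$ be $1$-Lipschitz and $\tau_j=(k-1-j)\delta$. Then
\[
\E f(x_k)-\E f(y(k\delta))=\sum_{j<k}\E\bigl[u_{\tau_j}(x_{j+1})-u_{\tau_j+\delta}(x_j)\bigr].
\]
Apply Lemma~\ref{l:onestep} conditionally on $\F_j$, with $x=x_j$. Then apply Lemma~\ref{l:occupation} with $r=3\ell\sqrt\sigma$ for each $\sigma\in\Sigma$. This gives
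\[
\bigl|\E f(x_k)-\E f(y(k\delta))\bigr|\lesssim\sqrt\delta\,\sum_{j<k}\Lambda(\tau_j)\Bigl(\delta+\frac1{k-j}+\frac1{j+1}\Bigr).
\]
In case (i), \eqref{e:parallel} gives $\Lambda\le C_T$, so the sum is at most $C_T\log(e/\delta)$. In case (ii), \eqref{e:mix} gives $\Lambda(t)\le C_De^{-c_Dt}$. The fractions that exceed $\delta$ then contribute at most $C_D\log(e/\delta)$, and all other terms contribute at most $C_D$. Kantorovich duality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:path}]
Use blocks of $m=\lfloor\delta^{-2/3}\rfloor$ steps, of duration $s=m\delta\asymp\delta^{1/3}$. Given the past, couple $x_{(j+1)m}$ with a sample of $P_s(x_{jm},\cdot)$ by Theorem~\ref{t:main}. Couple that sample with $y((j+1)s)$ by \eqref{e:parallel}. The distances $\rho_j=\dist(x_{jm},y(js))$ then satisfy $\rho_{j+1}\le e^{Cs}\rho_j+X_j$, where $X_j\ge0$ and $\E X_j\le C\delta^{1/2-\eps}$. Hence
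\[
\E\max_{js\le T}\rho_j\le C_T\,\delta^{1/2-\eps}/s\le C_T\,\delta^{1/6-\eps}.
\]
Fill in $y$ between the block ends according to its conditional law. By Lemma~\ref{l:moments}, for either process the maximum over $k\le T/\delta$ of the distance to its position at the start of the current block has expectation at most $C_p(1+T/\delta)^{1/p}\sqrt s$. Take $p=1/\eps$.
\end{proof}

\section{Proof of Theorem~\ref{t:counter}}\label{s:counter}

\subsection{Positive Ricci curvature with a volume bound}

\textbf{Step 1: The manifold.} Let $r$ be the radial coordinate on $\R^{50}$, and put $s=1+r^2$. On $\R^{50}\times S^3$, consider the smooth complete metric
\[
g=dr^2+f(r)^2g_{S^{49}}+a(r)^2g_{S^3},\qquad f=\tfrac12(r+\arctan r),\qquad a=a_0\sqrt s\,e^{3/s}.
\]
Differentiating, and using $f\le r$ and $0<f'/f\le1/r$, we find
\[
-\frac{f''}f\ge\frac1{s^2},\qquad\frac{1-f'^2}{f^2}\ge\frac1{2s},\qquad\frac{a'}a=\frac rs-\frac{6r}{s^2},\qquad\frac{f'a'}{fa}\le\frac1s,
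\]
and $a''/a=-5/s^2+12r^2/s^3+36r^2/s^4\le16/s^2$. The eigenvalues of the Ricci tensor are therefore
\begin{align*}
-49\frac{f''}f-3\frac{a''}a&\ge\frac1{s^2},\\
-\frac{f''}f+48\frac{1-f'^2}{f^2}-3\frac{f'a'}{fa}&\ge\frac{21}s,\\
-\frac{a''}a+2\frac{1-a'^2}{a^2}-49\frac{f'a'}{fa}&\ge\frac{2a_0^{-2}e^{-6}-C}s ,
\end{align*}
where $C$ is absolute. Fix $a_0$ so small that $\Ric>0$. Since $f\ge r/2$ and $a\ge a_0r$, the volume growth is Euclidean. By the Bishop--Gromov theorem there is $v>0$ with $\vol B(x,\rho)\ge vV_0(\rho)$ for all $x$ and $\rho$. Both properties are invariant under scaling.

\textbf{Step 2: The walk.} Choose a smooth orthonormal frame with $50$ fields tangent to $\R^{50}$ and three tangent to $S^3$. Consider a geodesic that starts on $K=\{r=0\}$ with velocity $\sum_i\pm E_i$. By symmetry, its projection to $\R^{50}$ stays on a line through $0$, and we let $r$ be a signed coordinate on that line. Conservation of speed and of angular momentum on $S^3$ gives
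\[
\dot r^2=53-3\,a(0)^2/a(r)^2 .
\]
We have $a'<0$ on $(0,\sqrt5)$ and $a(\sqrt5)^2/a(0)^2=6e^{-5}<3/53$. So $r$ oscillates between two simple turning points. It vanishes at all multiples of a time $T_0$ that does not depend on the signs or on the starting point in $K$.

Multiply all lengths by $\sqrt\delta/(jT_0)$, where $j$ is a positive integer, and renormalize the frame. Every step of the sign walk from $K$ now ends in $K$. The diameter of $K$ tends to $0$ as $j\to\infty$. On the other hand, by \eqref{e:liyau} and Bishop's theorem there is an absolute $\rho_0>0$ such that $\Pr(y(t)\in B(x_0,\rho_0))\le\frac12$ for all $t\ge1$. Take $x_0\in K$, and take $j$ so large that $\diam K\le\rho_0/2$. Then $W_1(x_k,y(k\delta))\ge\rho_0/4$ whenever $k\delta\ge1$. \qed

\subsection{A lower sectional curvature bound without a volume bound}

\textbf{Step 1: The manifold.} Let $\lambda=\sqrt{2\delta}/(2\pi)$. On $(\R/2\pi\mathbb Z)\times S^2$, use the coordinate $z$ on the circle and polar coordinates $(\varphi,\vartheta)$ on the sphere. Let
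\[
g=dz^2+\lambda^2\bigl(d\varphi^2+b(z,\varphi)^2d\vartheta^2\bigr),\qquad b=\sin\varphi+\tfrac1{20}\cos z\,\sin^3\varphi .
\]
This metric is smooth, because $\sin^2\varphi\,d\vartheta$ is a smooth form on $S^2$. Its diameter is at most $\pi+\pi\lambda\le4$. Away from the poles it is a warped product over a flat surface. The eigenvalues of its curvature operator are therefore $0$ and those of
\[
-\frac1b\begin{pmatrix}b_{zz}&b_{z\varphi}/\lambda\\ b_{z\varphi}/\lambda&b_{\varphi\varphi}/\lambda^2\end{pmatrix}.
\]
Here $|b_{zz}/b|\le\frac1{10}$, $|b_{z\varphi}/b|\le\frac1{10}$ and $-b_{\varphi\varphi}/b\ge\frac23$. Completing the square shows that this matrix is at least $-I$ for every $\lambda$. So all sectional curvatures are at least $-1$.

\textbf{Step 2: The walk.} Identify the tangent space at $(z,p)$ with $\R p\oplus T_pS^2=\R^3$, by sending $\partial_z$ to $p$. Applying the Gram--Schmidt process to the standard basis gives a smooth orthonormal frame. Along the circle $K=\{\varphi=0\}$, it consists of $\partial_z$ and two vectors tangent to $S^2$.

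The product of $\R/2\pi\mathbb Z$ with a great circle through the poles is the fixed set of an isometric reflection. It is thus a totally geodesic torus, with the flat metric $dz^2+\lambda^2d\varphi^2$. A step of the sign walk from $K$ runs in such a torus. It changes $z$ by $\pm\sqrt\delta$ and covers the length $\sqrt{2\delta}=2\pi\lambda$ of the great circle, so it ends in $K$. Start on $K$ at $z=\pi/2$. By symmetry, $\E\cos z(x_k)=0$ for all $k$.

Under the normalized volume, $z$ has density proportional to $\int_0^\pi b\,d\varphi=2+\frac1{15}\cos z$, so $\cos z$ has mean $\frac1{60}$. The function $\cos z$ is $1$-Lipschitz. By \eqref{e:mix}, there is an absolute $T$ such that $\E\cos z(y(t))\ge\frac1{100}$ for $t\ge T$. Hence $W_1(x_k,y(k\delta))\ge\frac1{100}$ whenever $k\delta\ge T$. \qed

\end{document}
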